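# THE AVERAGE LIPSCHITZ MODULUS OF PSEUDOSPECTRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis and Pang showed that the $\epsilon$-pseudospectrum is Lipschitz continuous around any given matrix for all but finitely many $\epsilon$. We determine how large the Lipschitz modulus can be on average. For small $\delta$, consider its mean over $\delta\le\epsilon\le2\delta$. The supremum of this mean, over complex matrices of all sizes with spectral norm at most one, has exact order $\delta^{-2}(\log\log(1/\delta))^{1/3}$. The lower bound comes from a nonnormal matrix whose size depends on $\delta$. Over normal matrices the exact order is $\delta^{-2}$. We also bound, sharply and independently of the size, the proportion of levels $\epsilon$ with a large modulus and the sum of the square roots of the gaps between resolvent-critical values. For these two quantities, normal matrices are extremal up to constants.

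**Key words.** pseudospectrum, Lipschitz multifunction, resolvent-critical point, talweg, nonnormal matrix

**AMS subject classifications.** 15A18, 15A60, 49J53, 65F15

## 1. Introduction

Pseudospectra are often used in place of eigenvalues because they respond more mildly to perturbations [16]. For a square complex matrix $A$, write $\underline\sigma_A(z)$ for the smallest singular value of $A-zI$. The $\epsilon$-pseudospectrum in the spectral norm is
$$\Lambda_\epsilon(A)=\{z\mid\underline\sigma_A(z)\le\epsilon\}.$$
Its condition number is the Lipschitz modulus $L_A(\epsilon):=\operatorname{lip}_\infty\Lambda_\epsilon(A)$ of the map $\Lambda_\epsilon$ at $A$, measured in the Hausdorff distance.

Suppose $\underline\sigma_A(z)=\epsilon>0$. Call unit vectors $(u,v)$ a *minimal pair* at $z$ if $(A-zI)v=\epsilon u$ and $(A-zI)^Hu=\epsilon v$. Let $Y(A-zI)$ be the set of the corresponding numbers $v^Hu$. Lewis and Pang proved that this set is convex, that it is the subdifferential of $-\underline\sigma_A$ at $z$, and that
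$$L_A(\epsilon)=\max\{1/|y|\;:\;y\in Y(A-zI),\ \underline\sigma_A(z)=\epsilon\}\tag{1.1}$$
[14, Propositions 3.4, 4.5, and 6.3]. They also proved that $L_A(\epsilon)=\infty$ for only finitely many $\epsilon$, the *resolvent-critical values* [14, Corollary 8.4].

How far can this finiteness theorem be made quantitative? It rests on semialgebraic geometry, whose bounds grow with the size of $A$, whereas pseudospectra are mostly computed for large matrices. We ask for the best bounds that do not involve the size. Our main result, Theorem 6.1, says that for small $\delta$,
$$\sup_{\|A\|\le1}\ \frac1\delta\int_\delta^{2\delta}L_A(\epsilon)\,d\epsilon\ \asymp\ \frac{(\log\log(1/\delta))^{1/3}}{\delta^2},$$
where $A$ ranges over matrices of all sizes. Table 1 adds the results of Theorem 7.2.

**Table 1.** *Orders of the suprema over matrices of all sizes with $\|A\|\le1$, for levels $\epsilon\in[\delta,2\delta]$, small $\delta$, and $\tau\ge1$.*

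| Quantity | All matrices | Normal matrices |
|---|---|---|
| Mean of $L_A$ | $\delta^{-2}(\log\log(1/\delta))^{1/3}$ | $\delta^{-2}$ |
| Proportion of levels with $L_A\ge\tau$ | $\min\{1,\delta^{-2}/\tau\}$ | the same |
| Sum of square roots of gaps between resolvent-critical values | $\delta^{-3/2}$ | the same |

Burke, Lewis, and Overton [4] established Lipschitz behavior for small $\epsilon$ near a nonderogatory matrix. Gürbüzbalaban and Overton [12] showed that the pseudospectral abscissa and radius have no exceptional levels $\epsilon>0$. By (1.1), $1/L_A(\epsilon)$ is the least norm of a subgradient of $-\underline\sigma_A$ on a level set. Thus $\int L_A$ is the talweg integral from the theory of the Kurdyka–Łojasiewicz inequality [3, 13]. Finiteness of such integrals is known in the semialgebraic setting [8, 13], and there are related length bounds in terms of the degree [7]. We know of no earlier bound on $\int L_A$ for general matrices that is uniform in the size.

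For normal $A$, the function $\underline\sigma_A$ is the distance to the spectrum, and $1/L_A$ is the critical function of [5]. Critical values of planar distance functions were studied by Ferry [10], Fu [11], and Rataj and Zajíček [15]. The last of these papers obtains sharp conditions in terms of gap sums, so in the last row of Table 1 only the nonnormal case is new.

Our example borrows from the convex counterexample of Bolte, Daniilidis, Ley, and Mazet [3, section 4.3] the idea of changing a sublevel set by many shallow cuts. A planar convex set of unit size admits about $m$ successive cuts of depth $m^{-2/3}$, which explains the exponent $1/3$. Making these cuts at separate levels uses about $m$ dyadic ranges of curvature, and copies of the configuration must be placed exponentially far apart. We recover the lost room by interlacing exponentially many generations of copies. Only about $\log(1/\delta)$ ranges of curvature are available, so $m$ is about $\log\log(1/\delta)$.

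**Notation.** We work with the squared resolvent norm $U_A:=\underline\sigma_A^{-2}$. For $x=(\xi,\eta)\in\mathbb R^2$, we put
$$q(x):=\eta^2-\xi^2.$$
The constants implied by $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ are absolute. The Lebesgue measure of $E\subset\mathbb R$ is $|E|$. We use two immediate consequences of (1.1). First, $L_{sA}(s\epsilon)=L_A(\epsilon)$ for $s>0$. Second, if $A=\bigoplus B_i$, then $U_A=\max_iU_{B_i}$, and $Y(B_i-zI)\subset Y(A-zI)$ whenever $B_i$ attains this maximum at $z$.

**Outline.** Section 2 constructs matrices whose resolvent norms have very shallow saddles, and section 3 assembles them into the example. Section 4 reduces the upper bound to a system of quadratic inequalities in the plane, which section 5 analyzes. Section 6 proves the main result. Section 7 treats normal matrices and the remaining entries of Table 1.

## 2. Shallow saddles

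Let $\nu$ be a sufficiently large integer, and put
$$\omega=2^{-\nu/3},\qquad D=2^{\nu(\nu-1)},\qquad W=2^{\nu^2}.$$
Given $\kappa\ge W$, define
$$G_0=\{w\in10\,\mathbb Z[i]:|w|\le D/8\},\qquad G=G_0+\{w\in10D\,\mathbb Z[i]:|w|\le\kappa\}.$$
Then $\#G\gtrsim\kappa^2$. Near each point of $G$, we use the coordinates given by
$$\phi(\xi,\eta)=\sqrt{9/2}\,\xi+i\sqrt{27/26}\,\eta.$$
The next result places a saddle of prescribed position, height, and curvature near one point of $G$, and keeps the resolvent norm lower near all the others.

**Proposition 2.1.** *Let $w\in G$, $\omega^2\le a\le\omega$, $|t-1|\le\omega$, and let $c\in\mathbb R^2$ satisfy $|c|\le1/30$. There is a matrix $B$ with $\|B\|\le5\kappa$ such that the following hold for $|x|\le1/30$.*

(a) *$U_B$ is smooth near $z=w+\phi(x)$, and*
$$|U_B(z)-t-a\,q(x-c)|\lesssim a(\omega+|x-c|)|x-c|^2,\qquad|\nabla U_B(z)|\lesssim a|x-c|.$$

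(b) *$U_B(w'+\phi(x))\le t-a/4$ for every $w'\in G\setminus\{w\}$.*

*Proof.* By translation, it suffices to take $w\in G_0$, to obtain $\|B\|\le4W$, and to prove (b) for all $w'\ne w$ in $G_0+10D\,\mathbb Z[i]$.

Let $Z$ be the $\nu\times\nu$ matrix with $Ze_j=We_{j+1}$ for $j<\nu$ and $Ze_\nu=e_1$. Then $Z^\nu=D^\nu I$ and $Z^{-1}=e_\nu e_1^H+O(1/W)$. Moreover, $\|Z^{\nu-1-k}\|\le D^\nu W^{-k}$. For $|z|\le2D$ outside the spectrum of $Z$, it follows that
$$(Z-zI)^{-1}=\frac{\sum_{k=0}^{\nu-1}z^kZ^{\nu-1-k}}{D^\nu-z^\nu}=\frac{e_\nu e_1^H+O(2^{-\nu})}{1-(z/D)^\nu}.$$
This resolvent is therefore $e_\nu e_1^H+O(\omega^3)$ for $|z|\le D/2$. It is $O(\omega^3)$ for $|z|=2D$, and hence for $|z|\ge2D$ by the maximum principle.

Now put $r_\pm=(w\pm2i-z)^{-1}$ and
$$B_0=\begin{pmatrix}Z&\sqrt a\,e_1&\sqrt a\,e_1\\0&w+2i&0\\0&0&w-2i\end{pmatrix},\qquad
\tilde R(z)=\begin{pmatrix}e_\nu e_1^H&-\sqrt a\,r_+e_\nu&-\sqrt a\,r_-e_\nu\\0&r_+&0\\0&0&r_-\end{pmatrix}.$$
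On the region where $|z|\le D/2$ and $|r_\pm|\le2/3$, we have $(B_0-zI)^{-1}=\tilde R(z)+O(\omega^3)$. By Cauchy's estimates, this also holds in the $C^3$ norm on the disc $|z-w|\le1/4$.

With $\rho_\pm=|r_\pm|^2$, the nonzero block of $\tilde R\tilde R^H$ is
$$\begin{pmatrix}1+a(\rho_++\rho_-)&-\sqrt a\,\rho_+&-\sqrt a\,\rho_-\\-\sqrt a\,\rho_+&\rho_+&0\\-\sqrt a\,\rho_-&0&\rho_-\end{pmatrix}.$$
Its largest eigenvalue $\lambda$ is at least $1$, and by interlacing the others are at most $4/9$. A Schur complement gives
$$\lambda=1+a\sum_\pm\frac{\lambda\rho_\pm}{\lambda-\rho_\pm}.$$
By the implicit function theorem, $\lambda=1+aF+O(a^2)$, where
$$F(z)=\sum_\pm\frac1{|w\pm2i-z|^2-1}.$$
Because of the spectral gap, the largest eigenvalue is a smooth function of the matrix, with uniformly bounded derivatives of each order. Since $a^2+\omega^3\le2a\omega$, we obtain
$$U_{B_0}=1+a\,(F+O(\omega)).\tag{2.1}$$
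This holds uniformly on the region above, and in the $C^3$ norm on $|z-w|\le1/4$.

A direct expansion shows that $F(w+\phi(x))=2/3+q(x)+O(|x|^3)$. By (2.1), $U_{B_0}$ has a critical point $z_0=w+O(\omega)$ with value $t_0=1+a(2/3+O(\omega))$, and its Hessian there is $a(\nabla^2F(w)+O(\omega))$. Also, $F\le1/24$ for $|z-w|\ge9$, and $(B_0-zI)^{-1}=O(\omega^3)$ for $|z|\ge2D$. Hence
$$U_{B_0}\le1+a/10\quad\text{on}\quad\Omega:=\{|z|\le D/2,\ |z-w|\ge9\}\cup\{|z|\ge2D\}.\tag{2.2}$$

Set $s=(t_0/t)^{1/2}=1+O(\omega)$, $z_1=w+\phi(c)$, and $B=z_1I+s(B_0-z_0I)$. Then $\|B\|\le4W$, and
$$U_B(z)=\frac t{t_0}\,U_{B_0}(z'),\qquad z'=z_0+\frac{z-z_1}s.$$
Note that $|\phi(x)|,|\phi(c)|\le1/10$. If $z=w+\phi(x)$, then $|z'-w|<1/4$, and Taylor's theorem at $z_0$ gives (a). If $z=w'+\phi(x)$, then either $10\le|w'-w|\le D/4$ or $|w'-w|\ge9D$. In both cases $z'\in\Omega$, and (2.2) gives (b). ∎

## 3. The example

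**Proposition 3.1.** *For every sufficiently large $\kappa$, there is a matrix $A$ with $\|A\|\le5\kappa$ and*
$$\int_{2/3}^1L_A(\epsilon)\,d\epsilon\gtrsim\kappa^2(\log\log\kappa)^{1/3}.$$

*Proof.* Let $g$ be the largest integer for which $M:=8^{g^3}$ satisfies $2^{M^4}\le\kappa$. Then $g\asymp(\log\log\kappa)^{1/3}$. We use section 2 with $\nu=M^2$, and put
$$\theta=g^{-2},\qquad K=\lfloor M/100\rfloor,\qquad a_k=\omega^2M^{2k}\quad(0\le k\le K).$$
Then $Ma_K\le\omega$. Fix an absolute constant $r\in(0,1/100]$ so small that, for large $\nu$, the error in Proposition 2.1(a) is at most $a|x-c|^2/10$ whenever $|x-c|\le2r$.

*Step 1: Sites and levels.* Put $d_0=1/M$. For $k=1,\dots,K$ in turn, we choose $d_k\in(0,d_{k-1})$. We let $X_k$ consist of the multiples of $Md_k$ in $[0,r]$ whose distance from $X_l$ is at least $10d_l$ for all $1\le l<k$. We take $d_k$ so small that
$$\frac r{2Md_k}\le\#X_k\le\frac{2r}{Md_k},\tag{3.1}$$
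$$\#G\cdot\#X_k\cdot Ma_kd_k^2\le2^{-k}a_0d_{k-1}^2.\tag{3.2}$$
To see that this is possible, note that the earlier generations exclude finitely many intervals, of total length at most $40Kr/M\le0.4r$. Thus (3.1) holds for small $d_k$, and the left side of (3.2) then tends to zero with $d_k$.

A *site* of generation $k$ is a pair $S=(w,\xi_S)\in G\times X_k$. Two distinct sites with the same $w$, of generations $k$ and $k'$, satisfy
$$|\xi_S-\xi_{S'}|\ge10\max\{d_k,d_{k'}\}.\tag{3.3}$$
Order $G$ arbitrarily, and order the sites lexicographically. Give a site $S$ of generation $k$ the *jump* $\Delta_S=Ma_kd_k^2$ and the *level*
$$\ell_S=1+\sum_{S'<S}\Delta_{S'}.$$
The intervals $(\ell_S,\ell_S+\Delta_S)$ are disjoint, and by (3.2) they lie in $[1,1+a_0]$.

*Step 2: The matrix.* For $1\le j\le g^3$, put
$$c_j=\frac{j\bmod g}g,\qquad h_j=1+\frac j{g^3}.$$
For a site $S=(w,\xi_S)$ of generation $k$, let $B_{S,j}$ be given by Proposition 2.1 with
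$$a=8^ja_k,\qquad c=(\xi_S+d_kc_j,\,0),\qquad t=\ell_S-8^ja_kd_k^2h_j.$$
These parameters lie in the permitted ranges. Let $A$ be the direct sum of all the $B_{S,j}$. We shall show that $U_A=U_{B_{S,j}}$ on the segment
$$\Gamma_{S,j}=\{w+\phi(\xi_S+d_kc_j,\ d_k\eta)\;:\;\eta>0,\ \theta/4\le\eta^2-h_j\le\theta/2\}.$$

*Step 3: Blocks from the same site.* On $\Gamma_{S,j}$, Proposition 2.1(a) gives
$$U_{B_{S,i}}=\ell_S+8^ia_kd_k^2\left[\eta^2-h_i-(c_i-c_j)^2+e\right],\tag{3.4}$$
where $|e|\lesssim\omega+d_k\lesssim1/M$. For large $g$, we thus have $|e|\le\theta/100$.

If $i=j$, the bracket is at least $0.24\,\theta$, and along the segment it takes every value in $[0.26\,\theta,0.49\,\theta]$.

If $i>j$, then either $(c_i-c_j)^2\ge\theta$, or else $g$ divides $i-j$ and $h_i-h_j\ge\theta$. In both cases the bracket is negative.

If $i<j$, the bracket is at most $0.51\,\theta+(j-i)\theta/g\le(j-i)\theta$, and $8^i(j-i)\le8^j/8$.

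Hence $B_{S,j}$ dominates the other blocks of $S$ on $\Gamma_{S,j}$, and $U_{B_{S,j}}>\ell_S$ there.

*Step 4: Blocks from other sites.* Let $B$ be a block of a site $S'\ne S$, of generation $k'$. We claim that $U_B\le\ell_S$ on $\Gamma_{S,j}$. If the two sites belong to different points of $G$, then Proposition 2.1(b) gives $U_B\le1+a_0-a_1/4\le1$.

Otherwise, put $\rho=|\xi_S-\xi_{S'}|$. By (3.3), the displacement $x-c$ from the saddle of $B$ has horizontal length between $0.9\rho$ and $1.1\rho$, and vertical length at most $0.15\rho$. By the choice of $r$,
$$U_B\le\ell_{S'}-a_{k'}\rho^2/2\quad\text{on }\Gamma_{S,j}.\tag{3.5}$$
This proves the claim if $S'<S$. If $S<S'$, then $\ell_{S'}-\ell_S$ is the sum of the jumps of the sites at $w$ lying in $[\xi_S,\xi_{S'})$. We divide these by their generation $l$.

For $l<k'$, (3.3) shows that the numbers $d_l$, one for each site, sum to at most $\rho$. Each jump is at most $a_{k'}d_l^2/M$, so these sites contribute at most $a_{k'}\rho^2/M$.

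For $l=k'$, the number of sites is an integer not exceeding $\rho/(Md_{k'})$, and hence not exceeding its square. These sites also contribute at most $a_{k'}\rho^2/M$.

For $l>k'$, (3.2) bounds the total by $a_0d_{k'}^2\le a_{k'}\rho^2/M$.

So $\ell_{S'}-\ell_S\le3a_{k'}\rho^2/M$, and the claim follows from (3.5).

*Step 5: The integral.* We have shown that $U_A=U_{B_{S,j}}$ on $\Gamma_{S,j}$. The values taken there cover the interval
$$I_{S,j}=\ell_S+8^ja_kd_k^2\,\theta\,[0.26,\,0.49]\subset(\ell_S,\ell_S+\Delta_S),$$
and all these intervals are disjoint. On $\Gamma_{S,j}$, Proposition 2.1(a) gives $|\nabla\underline\sigma_{B_{S,j}}|\lesssim8^ja_kd_k$. By (1.1),
$$\int_{I_{S,j}}L_A(t^{-1/2})\,dt\gtrsim\frac{|I_{S,j}|}{8^ja_kd_k}\gtrsim\theta d_k.$$
Summing and using (3.1), we find
$$\int_1^{1+a_0}L_A(t^{-1/2})\,dt\gtrsim\#G\sum_{k=1}^K\#X_k\cdot g^3\theta d_k\gtrsim\kappa^2\,\frac KM\,g\gtrsim\kappa^2g.$$
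The substitution $\epsilon=t^{-1/2}$ finishes the proof. ∎

## 4. Minorants for the resolvent norm

We turn to the upper bound. Cornean, Garde, and Jensen [6] obtain directional growth of the resolvent norm by expanding the resolvent on a norming vector. We use the same expansion. The additional observation is that, possibly after transposing $A$, the quadratic term absorbs the remainder on a disc of fixed relative size. The second inequality below is a quantitative relative of a result of Bögli and Siegl [2], according to which a locally constant resolvent norm is at its global minimum.

**Lemma 4.1.** *Let $\underline\sigma_A(z)=\epsilon>0$, let $(u,v)$ be a minimal pair at $z$, and put $y=u^Hv$. There are $\beta\in\mathbb C$ and $b\in\mathbb R$, with $|\beta|\le1$ and $\epsilon/\|A-zI\|\le b\le1$, such that*
$$\epsilon^2U_A(z+\epsilon\zeta)\ge1+2\operatorname{Re}(y\zeta+\beta\zeta^2)+\tfrac12b^2|\zeta|^2\qquad(|\zeta|\le1/8),\tag{4.1}$$
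$$\epsilon^2U_A(z+\epsilon\zeta)\ge1-2|y||\zeta|-2|\beta||\zeta|^2-b^2|\zeta|^4\qquad(\zeta\in\mathbb C).\tag{4.2}$$
*If $A$ is normal, then $b=1$.*

*Proof.* Let $R=\epsilon(A-zI)^{-1}$, so that $\|R\|=1$, $Ru=v$, and $R^Hv=u$. Put
$$\beta=u^HRv,\qquad b=\max\{\|Rv\|,\|R^Hu\|\}.$$
The stated bounds on $\beta$ and $b$ are immediate. For normal $A$, we have $\|Rv\|=\|R^Hv\|=1$.

Replacing $(A,u,v)$ by $(A^T,\bar v,\bar u)$ preserves $U_A$, $y$, and $\beta$, and exchanges $\|Rv\|$ with $\|R^Hu\|$. We may therefore assume $b=\|Rv\|$.

The left side of (4.1) is $\|(R^{-1}-\zeta I)^{-1}\|^2$. We have $(R^{-1}-\zeta I)^{-1}u=v+\zeta f$, where $f=(I-\zeta R)^{-1}Rv$. Here $\|f\|\ge8b/9$, and
$$v^Hf=\sum_{k\ge0}\zeta^ku^HR^kv=y+\beta\zeta+\sum_{k\ge2}\zeta^k(R^Hu)^HR^{k-2}(Rv).$$
The last sum has modulus at most $b^2|\zeta|/7$. Expanding $\|v+\zeta f\|^2$ and using $64/81-2/7>1/2$ gives (4.1).

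Next, $(R^{-1}-\zeta I)(v+\zeta Rv)=u-\zeta^2Rv$, and
$$\|v+\zeta Rv\|^2\ge1-2|y||\zeta|,\qquad\|u-\zeta^2Rv\|^2\le1+2|\beta||\zeta|^2+b^2|\zeta|^4.$$
Since $(1-s)/(1+s')\ge1-s-s'$ for $s,s'\ge0$, inequality (4.2) follows. ∎

We shall select one point on each level set of $U_A$ and retain only the following information.

**Definition 4.2.** A *saddle system of range $N$* is a measurable set $T\subset\mathbb R$, together with data
$$x_t=(\xi_t,\eta_t)\in[0,1)^2,\qquad p_t\in\mathbb R^2\ \text{ with }|p_t|\le2,\qquad a_t\in[2^{-N},2],$$
depending measurably on $t\in T$, such that
$$s-t\ge\langle p_t,x_s-x_t\rangle+a_t\,q(x_s-x_t)\quad\text{for all }s,t\in T.\tag{4.3}$$

**Proposition 4.3.** *Let $\kappa\ge2$ and $\|A\|\le\kappa$. The interval $[1/4,1]$ can be partitioned into $O(\kappa^2)$ saddle systems of range $N$, where $5\le N\lesssim\log\kappa$, and $N=5$ if $A$ is normal. Moreover, there are points $z_t$ with $|z_t|\le\kappa+2$ such that, for all $s,t\in[1/4,1]$,*

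(a) $|p_t|\le2/L_A(t^{-1/2})$;

(b) $|s-t|\lesssim(|p_s|+|p_t|+a_s+a_t)\rho^4$ *whenever $\rho\ge1$ and $|z_s-z_t|\le\rho$.*

*Proof.* For each $t$, put $\epsilon=t^{-1/2}\in[1,2]$, and choose a point $z_t$ and a minimal pair attaining the maximum in (1.1). The choice can be made semialgebraic, and hence measurable. Clearly $|z_t|\le\kappa+2$. Let $y_t,\beta_t,b_t$ be as in the proof of Lemma 4.1, and put
$$a_t=t^2(|\beta_t|+b_t^2/2)\in[b_t^2/32,\,2].$$
Since $b_t\ge1/(2\kappa+2)$, with $b_t=1$ for normal $A$, we can take $N$ as stated.

Partition $[1/4,1]$ into $O(\kappa^2)$ measurable sets $T$ with two properties. First, the points $z_t$, $t\in T$, lie in a disc of diameter $1/8$. Second, there is a sixteenth root of unity $\chi$ such that $\chi^2\beta_t=-|\beta_t|e^{i\psi_t}$, with $|\psi_t|\le\pi/8$, for all $t\in T$. On such a set, write $z_t=z_*+\chi(\xi_t/2+i\eta_t)$, choosing $z_*$ so that $x_t\in[0,1)^2$.

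For $h=\chi(\xi/2+i\eta)$, we have
$$2\operatorname{Re}(\beta_th^2)\ge2|\beta_t|\Big((\cos\psi_t-|\sin\psi_t|)\eta^2-(\cos\psi_t+|\sin\psi_t|)\frac{\xi^2}4\Big)\ge|\beta_t|\,q(\xi,\eta),$$
and also $|h|^2\ge q(\xi,\eta)$. Define $p_t$ by $\langle p_t,(\xi,\eta)\rangle=2t^{3/2}\operatorname{Re}(y_th)$. Then $|y_t|/8\le|p_t|\le2|y_t|$, which gives (a). With $\zeta=t^{1/2}(z_s-z_t)$, inequality (4.1) gives (4.3). Applying (4.2) at both $z_s$ and $z_t$ gives (b). ∎

## 5. Saddle systems

We begin with two elementary lemmas. For a finite set $S\subset\mathbb R$, let $\mathcal G(S)$ be the sum of the square roots of the gaps between consecutive points. This is the gap sum of [1, 15].

**Lemma 5.1.** *For any enumeration $s_1,\dots,s_m$ of a nonempty finite set $S$, and any $h>0$,*
$$\mathcal G(S)\le\sum_i|s_{i+1}-s_i|^{1/2},\qquad\int_{\operatorname{dist}(t,S)\le h}\frac{dt}{\operatorname{dist}(t,S)^{1/2}}\le4\sqrt h+3\,\mathcal G(S).$$

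*Proof.* If $k$ gaps exceed a number $\lambda$, they split $S$ into $k+1$ clusters, so at least $k$ steps of the enumeration exceed $\lambda$. Integrating against $d\sqrt\lambda$ gives the first inequality. The second follows by integrating over each gap and over the two outer intervals. ∎

The next lemma is a variant of the cap-packing argument familiar from the approximation of convex sets [9].

**Lemma 5.2.** *Let $0<\theta\le1$. Suppose $x_1,\dots,x_m\in\mathbb R^2$ lie in a set of diameter $O(1)$, that $1/2\le|p_i|\le1$, and that*
$$\langle p_i,x_j-x_i\rangle-|x_j-x_i|^2\le-\theta\quad\text{for }i<j.$$
*Then $m\lesssim\theta^{-3/2}$.*

*Proof.* Put $c_i=x_i+p_i/2$ and $\rho_i=(|p_i|+\theta)/2$. For $j>i$, we have $|x_j-c_i|^2\ge|p_i|^2/4+\theta\ge\rho_i^2$. Intersect the open disc of radius $1/8$ about $x_i$ with the open disc of radius $\rho_i-1/8$ about $c_i$. The resulting set misses the disc of radius $1/8$ about each later $x_j$, so these $m$ sets are disjoint. Both radii are at least $1/8$, and their sum exceeds $|x_i-c_i|$ by $\theta/2$. Each set therefore has area $\gtrsim\theta^{3/2}$. ∎

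For the rest of the section, fix a saddle system of range $N$. For $s,t\in T$ and $\Delta=x_s-x_t$, we have
$$|s-t|\le\max\{|p_s|,|p_t|\}\,|\Delta|+\max\{a_s,a_t\}\,|\Delta|^2,\tag{5.1}$$
$$|\Delta|\le2|\xi_s-\xi_t|+\frac{|p_s|+|p_t|}{a_s+a_t}.\tag{5.2}$$
The first inequality is immediate from (4.3). For the second, add (4.3) to its counterpart with $s$ and $t$ exchanged, and use $|\Delta|^2=q(\Delta)+2(\xi_s-\xi_t)^2$.

Let $\gamma\le2$ be an integer power of two. Call a half-open dyadic interval $J\subset[0,1)$ *$\gamma$-admissible* if
$$a_t|J|\le\max\{\gamma,|p_t|\}\quad\text{whenever }\xi_t\in J.$$
Admissibility passes to dyadic subintervals, and it holds whenever $|J|\le\gamma/2$. The maximal $\gamma$-admissible intervals thus form a finite partition of $[0,1)$.

**Lemma 5.3.** *Let $J$ be a maximal $\gamma$-admissible interval, and let $\xi_t\in J$ and $|p_t|\le\gamma$. Then $a_t\le\gamma/|J|$, and for every $s\in T$,*
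$$|x_s-x_t|\lesssim|\xi_s-\xi_t|+|J|(1+|p_s|/\gamma).\tag{5.3}$$
*If also $\xi_s\in J$ and $|p_s|\le\gamma$, then*
$$|x_s-x_t|\lesssim|J|\qquad\text{and}\qquad|s-t|\lesssim\gamma|J|.\tag{5.4}$$

*Proof.* The bound on $a_t$ is the definition of admissibility. Inequality (5.3) is trivial if $J=[0,1)$. Otherwise, the parent of $J$ contains some $\xi_{t'}$ with $2|J|a_{t'}>\max\{\gamma,|p_{t'}|\}$. Applying (5.2) to the pairs $(t',t)$ and $(t',s)$ gives (5.3). Then (5.4) follows from (5.3) and (5.1). ∎

Summing (5.4) over the partition, we obtain
$$|\{t\in T:|p_t|\le\gamma\}|\lesssim\gamma.\tag{5.5}$$
In particular, $p_t\ne0$ almost everywhere. Measurable subsets of a saddle system are saddle systems. In estimating $\int_Tdt/|p_t|$, we may therefore assume $\inf_T|p_t|>0$, by monotone convergence. We do so from now on.

**Definition 5.4.** A *tile* is a pair $P=(J,\gamma)$, where $J$ is a maximal $\gamma$-admissible interval and the set
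$$E_P=\{t\in T:\xi_t\in J,\ \gamma/2<|p_t|\le\gamma\}$$
is nonempty. Its *curvature* is $\alpha_P=\gamma/|J|$. We write $(J',\gamma')\preceq(J,\gamma)$ if $J'\subset J$ and $\gamma'\le\gamma$. The *depth* of a tile $P$ and the *mass* of a family $\mathcal F$ of tiles are
$$d(P)=\max_{P'\preceq P}\log_2\frac{\alpha_P}{\alpha_{P'}},\qquad\mu(\mathcal F)=\sum_{P=(J,\gamma)\in\mathcal F}\frac{|E_P|}\gamma.$$

There are finitely many tiles, and the sets $E_P$ partition $T$. The integral $\int_Tdt/|p_t|$ is at most twice the total mass. Every curvature is a power of two in $[2^{-N},2]$.

**Lemma 5.5.** *If tiles $P=(J,\gamma)$ and $P'=(J',\gamma')$ satisfy $J\cap J'\ne\emptyset$ and $\gamma'\le\gamma$, then $P'\preceq P$ and $\alpha_{P'}\le\alpha_P$. In particular, the maximal members of any family of tiles have disjoint intervals.*

*Proof.* The interval $J'$ is $\gamma$-admissible, so $J'\subset J$. The dyadic subintervals of $J$ of length $|J|\gamma'/\gamma$ are $\gamma'$-admissible, so $|J'|\ge|J|\gamma'/\gamma$. ∎

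**Lemma 5.6.** *Let $I$ be a dyadic interval, let $\alpha\ge\alpha'$ be powers of two, and let $r>0$. Let $\mathcal F$ consist of the tiles $P=(J,\gamma)$ of curvature $\alpha$ such that $J\subset I$, $|J|\le r$, and some tile $P'\preceq P$ has curvature $\alpha'$. Then*
$$\mu(\mathcal F)\lesssim(\alpha'/\alpha)^{1/2}|I|+r.$$

*Proof.* Assume $\mathcal F\ne\emptyset$. Among the tiles of curvature $\alpha'$ with interval inside $I$, take the minimal ones. Their intervals $J_1,J_2,\dots$ are disjoint, and we list them from left to right. Choose a value $s_i$ from the set $E_P$ of each, and let $S=\{s_i\}$. Put
$$\ell_i=|\xi_{s_{i+1}}-\xi_{s_i}|+|J_i|+|J_{i+1}|,$$
so that $\sum\ell_i\le3|I|$. By (5.3), $|x_{s_{i+1}}-x_{s_i}|\lesssim\ell_i$. Then (5.1) gives $|s_{i+1}-s_i|\lesssim\alpha'\ell_i^2$, and Lemma 5.1 gives $\mathcal G(S)\lesssim\sqrt{\alpha'}\,|I|$.

Each $P=(J,\gamma)\in\mathcal F$ lies above one of the minimal tiles. By (5.4), every $t\in E_P$ therefore satisfies $\operatorname{dist}(t,S)\lesssim\gamma|J|=\gamma^2/\alpha$. Thus
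$$\operatorname{dist}(t,S)\lesssim\alpha r^2\qquad\text{and}\qquad1/\gamma\lesssim(\alpha\operatorname{dist}(t,S))^{-1/2}.$$
Integrate over the disjoint sets $E_P$, using Lemma 5.1. ∎

Taking $\alpha'=\alpha$ and $r=|I|$, we see that the tiles of any one curvature inside $I$ have mass $O(|I|)$. The tiles below a tile of depth at most $k$ have at most $k+1$ curvatures. Passing to maximal tiles and using Lemma 5.5, we get
$$\mu\{P=(J,\gamma):J\subset I,\ d(P)\le k\}\lesssim(k+1)|I|.\tag{5.6}$$
We now improve this to a cube root.

**Proposition 5.7.** *For every $k\ge0$, the tiles of depth at most $k$ have total mass $O((k+1)^{1/3})$.*

*Proof.* Put $m=k+2$. By Lemma 5.5, it suffices to fix a tile $P_0=(I,\gamma_0)$ of depth at most $k$, and to show that the tiles $P\preceq P_0$ have mass $O(m^{1/3}|I|)$. We consider only these tiles. They have at most $m$ curvatures. Call $P=(J,\gamma)$ *deep* if
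$$2^{-d(P)}\le(|J|/|I|)^2.$$

*Tiles that are not deep.* Those with $d(P)\le4\log_2m$ have mass $O(|I|\log m)$, by (5.6). The others satisfy $|J|<|I|/m^2$ and lie above a tile of curvature $\alpha'<\alpha_P/m^4$. By Lemma 5.6, each of the at most $m^2$ pairs $(\alpha_P,\alpha')$ contributes $O(|I|/m^2)$. Both totals are within the required bound.

*Heights of deep tiles.* Let $t_*=\inf\bigcup_{P\preceq P_0}E_P$, and define
$$h(P)=\frac{\sup E_P-t_*}{\gamma|J|}.$$
Let $P$ be deep. Choose $P'\preceq P$ attaining its depth, and choose $s\in E_{P'}$. Then $a_s\le\alpha_{P'}$ and $|p_s|\le\alpha_{P'}|I|$. By (5.4) for $P_0$, all the points $x_t$ under consideration lie within $O(|I|)$ of $x_s$. So (4.3), based at $s$, gives
$$s-t_*\lesssim\alpha_{P'}|I|^2\le\alpha_P|J|^2=\gamma|J|.$$
By (5.4) for $P$, we also have $\sup E_P-s\lesssim\gamma|J|$. Hence $h(P)\le C_0$ for an absolute constant $C_0\ge1$, which we take to be a power of two.

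*Counting deep tiles.* Fix $J$ and $\theta\in(0,C_0]$. We claim that $O(\theta^{-3/2})$ deep tiles with interval $J$ satisfy $\theta/2<h(P)\le\theta$. After discarding at most half of them, we can list them as $P_i=(J,\gamma_i)$ with $\gamma_{i+1}\le\gamma_i/4$. Choose $t_i\in E_{P_i}$ with $t_i-t_*>\theta\gamma_i|J|/2$. For $j>i$, we have $t_j-t_*\le\theta\gamma_i|J|/4$. Since $a_{t_i}\le\gamma_i/|J|$, dividing (4.3) by $\gamma_i|J|$ yields
$$\Big\langle\frac{p_{t_i}}{\gamma_i},\frac{x_{t_j}-x_{t_i}}{|J|}\Big\rangle-\Big|\frac{x_{t_j}-x_{t_i}}{|J|}\Big|^2\le-\frac\theta4\le-\frac\theta{4C_0}.$$
The claim follows from (5.4) and Lemma 5.2.

*Mass of deep tiles.* Fix the ratio $\rho=|J|/|I|$. At most $m$ values of $\gamma$ then occur. For each, let $h_\gamma$ be the largest value of $h$ among the deep tiles with these $\rho$ and $\gamma$. Their sets $E_P$ are disjoint subsets of $[t_*,\,t_*+h_\gamma\gamma\rho|I|]$, so their mass is at most $h_\gamma\rho|I|$.

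There are $1/\rho$ possible intervals $J$. By the claim, the number of $\gamma$ with $\theta/2<h_\gamma\le\theta$ is $O(\min\{m,\theta^{-3/2}/\rho\})$. Summing over powers of two $\theta$, and splitting the sum at $\theta=(m\rho)^{-2/3}$, we obtain
$$\rho|I|\sum_\gamma h_\gamma\lesssim\rho|I|\sum_\theta\min\{m\theta,\ \theta^{-1/2}/\rho\}\lesssim(m\rho)^{1/3}|I|.$$
It remains to sum over $\rho=1,\frac12,\frac14,\dots$. ∎

## 6. Main result

**Theorem 6.1.** *There are absolute constants $\delta_0,C_1,C_2>0$ such that the following hold for $0<\delta\le\delta_0$.*

(a) *Some matrix $A$ with $\|A\|\le1$, of a size depending on $\delta$, satisfies*
$$\frac1\delta\int_\delta^{2\delta}\operatorname{lip}_\infty\Lambda_\epsilon(A)\,d\epsilon\ge C_1\,\frac{(\log\log(1/\delta))^{1/3}}{\delta^2}.$$

(b) *Every square complex matrix $A$ with $\|A\|\le1$, of any size, satisfies*
$$\frac1\delta\int_\delta^{2\delta}\operatorname{lip}_\infty\Lambda_\epsilon(A)\,d\epsilon\le C_2\,\frac{(\log\log(1/\delta))^{1/3}}{\delta^2}.$$

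*Proof.* For (a), apply Proposition 3.1 with $\kappa=2/(15\delta)$, and multiply the resulting matrix by $3\delta/2$.

For (b), put $\kappa=1/\delta$ and replace $A$ by $\kappa A$. With $N$ as in Proposition 4.3, we shall prove
$$\int_1^2L_A(\epsilon)\,d\epsilon\lesssim\kappa^2(\log N)^{1/3}.\tag{6.1}$$
Since $N\lesssim\log\kappa$, this suffices. By Proposition 4.3(a), we need only bound the total mass of the tiles in all $O(\kappa^2)$ saddle systems. We divide the tiles $P=(J,\gamma)$ into three classes.

*Class 1: $d(P)\le8\log_2N$.* By Proposition 5.7, each system contributes $O((\log N)^{1/3})$.

*Class 2: $d(P)>8\log_2N$ and $|J|\le N^{-2}$.* Apply Lemma 5.6 to each of the $O(N^2)$ pairs of curvatures with $\alpha'/\alpha<N^{-8}$. Each system contributes $O(N^2(N^{-4}+N^{-2}))=O(1)$.

*Class 3: $d(P)>8\log_2N$ and $|J|>N^{-2}$.* Here we treat all the systems together. Fix the curvature $\alpha$ and the length $|J|$, and hence also $\gamma$. There are $O(N\log N)$ choices.

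For each such tile $P$, choose a value $s_P\in E_{P'}$, where $P'\preceq P$ attains the depth. Then $|p_{s_P}|$ and $a_{s_P}$ are at most $\alpha N^{-8}$. By (5.4), the set $E_P$ lies within $O(\gamma|J|)$ of $s_P$.

Cover the disc $|z|\le\kappa+2$ by $O(\kappa^2/N^2)$ sets of diameter $N$. If $z_{s_P}$ and $z_{s_Q}$ lie in the same set, then Proposition 4.3(b) gives
$$|s_P-s_Q|\lesssim\alpha N^{-4}\le\alpha|J|^2=\gamma|J|.$$
The disjoint sets $E_P$ are thus covered by $O(\kappa^2/N^2)$ intervals of length $O(\gamma|J|)$, so their mass is $O(\kappa^2/N^2)$. Summing over the choices of $\alpha$ and $|J|$, we find that this class contributes $O(\kappa^2)$.

Adding the three classes proves (6.1). ∎

## 7. Normal matrices and resolvent-critical values

The remaining lower bounds come from diagonal matrices. We place the eigenvalues in pairs on either side of a line, a standard way to prescribe critical values of a distance function; compare [10, 15].

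*Example* 7.1. Let $\kappa\ge10$ and $\tau\ge1$. Put
$$m=\min\{\lceil3\tau^2\rceil,\lfloor\kappa^2\tau/20\rfloor\},\qquad\epsilon_j=(1+j/\tau^2)^{1/2}.$$
In the square of side $\kappa$ centered at the origin, arrange points $z_0,\dots,z_{m-1}$ in order along horizontal rows. Successive points in a row are $2/\tau$ apart, and the rows are $10$ apart. Let $A$ be diagonal with eigenvalues $z_j\pm i\epsilon_j$ for $0\le j<m$. Then $\|A\|\le\kappa$.

Take $z=z_j+s/\tau$ with $0\le s\le1$. If $z_{j+l}$ is in the same row, the squared distance from $z$ to its two eigenvalues is
$$1+\big(j+l+(2l-s)^2\big)/\tau^2.$$
This is least at $l=0$. Eigenvalues from the other rows are at distance at least $8$. Hence $\epsilon:=\underline\sigma_A(z)$ satisfies $\epsilon^2=1+(j+s^2)/\tau^2$. The convex set $Y(A-zI)$ contains both numbers $(-s/\tau\pm i\epsilon_j)/\epsilon$, and so it contains $-s/(\tau\epsilon)$. Therefore $L_A\ge\tau$ throughout $[1,\epsilon_m]$, and $\epsilon_0,\dots,\epsilon_{m-1}$ are resolvent-critical values.

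**Theorem 7.2.** *Let $0<\delta\le1/10$ and $\tau\ge1$. The suprema below are over matrices of all sizes with $\|A\|\le1$.*

(a) *Over normal matrices,*
$$\sup_A\frac1\delta\int_\delta^{2\delta}L_A(\epsilon)\,d\epsilon\asymp\delta^{-2}.$$

(b) *Both over all matrices and over normal matrices,*
$$\sup_A\frac1\delta\,\big|\{\epsilon\in[\delta,2\delta]:L_A(\epsilon)\ge\tau\}\big|\asymp\min\{1,\delta^{-2}/\tau\}.$$

(c) *Both over all matrices and over normal matrices,*
$$\sup_A\mathcal G\big(\{\epsilon\in[\delta,2\delta]:L_A(\epsilon)=\infty\}\big)\asymp\delta^{-3/2}.$$

*Proof.* Rescale by $\kappa=1/\delta$, so that $\|A\|\le\kappa$ and $\epsilon\in[1,2]$. The three claimed orders become $\kappa^2$, $\min\{1,\kappa^2/\tau\}$, and $\kappa^2$. The substitution $t=\epsilon^{-2}$ changes each quantity by at most a constant factor.

The upper bound in (a) is (6.1) with $N=5$. The upper bound in (b) follows from Proposition 4.3(a) and (5.5), summed over the saddle systems.

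For (c), each of the finitely many critical values has $p_t=0$. By (5.1) and (5.2), two such values in the same system satisfy $|s-t|\le8|\xi_s-\xi_t|^2$. List the critical values one system at a time, ordered by $\xi_t$ within each system. The square roots of the steps sum to $O(1)$ within a system, and each step between systems is at most $1$. Lemma 5.1 gives the bound $O(\kappa^2)$.

The lower bound in (b) follows from Example 7.1, since $\epsilon_m-1\gtrsim\min\{1,\kappa^2/\tau\}$. For (a) and (c), take $\tau=\kappa^2/100$ in that example. Then $m=\lceil3\tau^2\rceil$, so $L_A\ge\kappa^2/100$ on all of $[1,2]$. The critical values $\epsilon_j$ have gaps at least $1/(4\tau^2)$, so their gap sum is at least $(m-1)/(2\tau)\gtrsim\kappa^2$. Further critical values can only increase this sum. ∎

*Remark* 7.3. By (b), every matrix with $\|A\|\le1$ has $L_A(\epsilon)=O(\delta^{-2})$ for at least half of the levels in $[\delta,2\delta]$. Example 7.1 shows that a smaller order cannot be guaranteed at even one of those levels. Letting $\tau\to\infty$ in (b) shows that Theorem 6.1(b) has no size-independent analogue for $\int L_A^p$ with $p>1$.

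The matrix of section 3 is extremely large, and we have made no attempt to reduce its size. This leaves the following problem.

**Question 7.4.** *What is the order of the largest mean of $L_A$ over $[\delta,2\delta]$, among $n\times n$ matrices with $\|A\|\le1$, as a function of both $n$ and $\delta$?*
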